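# Patrolling Against a Path-Planning Intruder: A Polylogarithmic Approximation for Interception on Contact

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the zero-sum game between an agent, who must cross a graph within $T$ steps, and a team of mobile patrollers who try to intercept it. Neither side observes the other. We assume that interception requires contact, that all the patrollers obey the same motion constraints, and that the agent can make every move that they can. Under these assumptions, we give a randomized algorithm that computes strategies for both sides whose guaranteed interception probabilities are within a factor $O(\log^6 T)$ of each other. Its expected running time is polynomial in the size of the time-stamped graph, the number of patrollers, and the inverse of the smallest nonzero detection probability. We also show that a polylogarithmic loss cannot be avoided. Even with one patroller, no polynomial-time algorithm achieves a constant factor unless P = NP, or a factor $O(\log^{1-\varepsilon}T)$ unless NP has quasi-polynomial time algorithms. Under the latter hypothesis, dropping any one of the three assumptions rules out every polylogarithmic factor.

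## 1. Introduction

Banfi, Shree, and Campbell (2020) studied how an agent should cross a graph guarded by obstacles that move according to known Markov chains. They regarded this problem as one half of a larger one, in which the guards also choose their motion. They suggested attacking the resulting game with a double-oracle method, as Vaněk et al. (2010) had done for a related transit game. In this paper we ask how well the game can be solved in polynomial time.

The game arises whenever an alarm sends guards after an intruder whom they cannot see. Examples include police cars trying to stop an escaping vehicle (Zhang et al., 2017) and finite-horizon pursuit-evasion on road networks (Černý et al., 2024). Both sides have exponentially many strategies, and the payoff does not add up along a path, because the agent can be intercepted only once. Counting every meeting separately gives a linear program, but can overestimate the value by a factor of order $T$. To the best of our knowledge, no better guarantee was known on general graphs.

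We reduce this factor to $O(\log^6 T)$ for patrollers that intercept on contact, share their motion constraints, and are no more mobile than the agent. We also prove a nearly logarithmic hardness bound in the same setting. The algorithm cannot be obtained by approximating the two best responses, since we show that the agent's best response is hard to approximate within any polylogarithmic factor. We use a weaker alternative instead. Given a patrol, we either find a path that evades it, or recombine its routes into a *different* patrol that no path evades much better.

The rest of the paper is organized as follows. Section 2 defines the game and states the results. Section 3 introduces the patrols that we use, which are Markov chains on waypoints. Section 4 proves the alternative just described, and Section 5 turns it into an algorithm. Section 6 reviews earlier work, and Section 7 lists open problems. The hardness proofs are in Appendix A.

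## 2. Problem Setting

Sections 2.1 and 2.2 describe the two sides. Section 2.3 states the problem and our results, and Section 2.4 discusses their scope.

### 2.1 Environment and Agent's Motion Model

We work on a *time-stamped graph*. It has $N$ *points*, partitioned into layers $X_0,\dots,X_T$ with $T\ge2$, and every arc goes from one layer to the next. The agent has an arc set $A$, a start $x_s\in X_0$, and a set of goals $X_g\subseteq X_T$. A *path* $\pi$ is a directed path in $A$ from $x_s$ to $X_g$. We assume that one exists.

For a graph $G=(V,E)$ with start $v_s$, goal $v_g$, and deadline $T$, the points are the pairs $\langle v,t\rangle$. The arcs represent waiting or crossing an edge, and $X_g=\{\langle v_g,T\rangle\}$. Taking $X_g=X_T$ instead describes an agent that only has to stay uncaught.

### 2.2 Patrollers

There are $k$ patrollers. Patroller $d$ has an origin $o_d\in X_0$ and an arc set $B_d$. A *route* of $d$ is a directed path in $B_d$ from $o_d$ to $X_T$, and we assume that one exists. We consider the following conditions.

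1. **Contact:** each point $x$ has a rational detection probability $\rho(x)\in[0,1]$. A patroller that occupies $x$ together with the agent intercepts it with probability $\rho(x)$, independently of all other such events. There are no other interceptions.
2. **Coherence with the agent's motion model:** $B_d\subseteq A$ for every $d$.
3. **Common motion constraints:** all the sets $B_d$ equal one set $B$.

Safe places, such as a goal where the agent can wait undisturbed, have $\rho=0$. We write $\rho_{\min}$ for the smallest positive value of $\rho$, or $1$ if there is none. For a set of points $P$ and a route $\gamma$, let
$$c(P,\gamma)=1-\prod_{x\in P\cap\gamma}(1-\rho(x)).$$

### 2.3 Optimization Problem and Complexity Results

**Problem 1 (Patrolling Game).** *Compute*
$$\mathrm{val}=\max_{\mu}\ \min_{\pi}\ \mathbb E_{(\gamma_1,\dots,\gamma_k)\sim\mu}\Big[1-\prod_{d=1}^k\big(1-c(\pi,\gamma_d)\big)\Big]$$
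*and optimal mixed strategies for both sides, where $\mu$ ranges over all joint distributions of the $k$ routes.*

Our main result is the following. A *hop chain* is a Markov chain that selects a patroller's next waypoint. It is defined in Section 3.

**Theorem 1.** *Suppose that Conditions (1)–(3) hold, and let $\alpha=14000\,(\lfloor\log_2T\rfloor+2)^6$. There is a randomized algorithm, with expected running time polynomial in $N$, $k$, and $1/\rho_{\min}$, that always returns a number $u$, a list of paths, and a hop chain $Q$ such that:*

*(a) if the agent draws its path uniformly from the list, no choice of routes intercepts it with probability greater than $u$;*

*(b) if the patrollers execute $Q$ independently, every path is intercepted with probability at least $u/\alpha$.*

*In particular, $u/\alpha\le\mathrm{val}\le u$.*

The loss can be moved from the probability to the size of the team.

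**Corollary 1.** *In Theorem 1, let $b\ge1$ and replace each patroller by $\lceil b\alpha\rceil$ patrollers with the same origin, all executing $Q$ independently. Then every path is intercepted with probability at least $(1-e^{-b})\,\mathrm{val}$, where $\mathrm{val}$ refers to the original team.*

Both statements are proved in Section 5. The next two theorems, proved in Appendix A, limit possible improvements. We write QP for $\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

**Theorem 2.** *Consider instances satisfying Conditions (1)–(3) with $k=1$, $B=A$, and $\rho\equiv1$. Approximating $\mathrm{val}$ within any constant factor is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, for no $\varepsilon>0$ can it be approximated in polynomial time within $O(\log^{1-\varepsilon}T)$.*

**Theorem 3.** *Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, none of the following can be approximated in polynomial time within $2^{\log^{1-\varepsilon}N}$:*

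*(a) the value when only Condition (2) is dropped;*

*(b) the value when only Condition (3) is dropped;*

*(c) the value when one patroller moves on the same undirected graph as the agent and intercepts it within distance 1, except at the goal;*

*(d) under Conditions (1)–(3), the least interception probability of a path against the uniform distribution on a given list of routes of one patroller.*

### 2.4 Remarks

Theorem 1 approximates the probability of interception. It gives no relative guarantee on the probability of survival. When the input is a graph $G$ with a deadline written in binary, the running time is pseudo-polynomial, as it is for the heuristics of Banfi et al. (2020). The constants are large, and we make no claim about practical performance.

The patrollers in Theorem 1(b) need neither communication nor shared randomness, although they are compared with a fully coordinated team. They use slightly more memory than the dynamic obstacles of Banfi et al.: besides the time, each remembers its last waypoint and its next one.

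## 3. Patrols with Waypoints

Conditions (1)–(3) are assumed throughout Sections 3–5.

### 3.1 A First Attempt

The simplest way to make a patrol Markovian is to preserve the probability of each arc and forget everything else. This can ruin the patrol. Consider a patroller that starts at a uniformly random vertex of an $n$-cycle and runs in a random direction for $T<n$ steps. It meets a stationary agent with probability $\Theta(T/n)$. If it forgets its direction at each step, it performs a random walk, and the probability falls to $O(\sqrt T/n)$. We therefore allow a patroller to commit to moves on every time scale.

### 3.2 Hop Chains

Let $L=\lfloor\log_2T\rfloor+1$ and $\Lambda=L+1$, so that $T+1\le2^L\le2T$. Append layers $T+1,\dots,2^L$, each with one dummy point, and extend every route through them. Call the last point $\omega$. The agent never visits a dummy point. A *patrol point* is a point that lies on some extended route.

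For $0\le j\le L$, a *hop of level $j$* is a pair $(x,y)$ of patrol points, in layers $i2^j$ and $(i+1)2^j$ for some $i$, such that a patroller can travel from $x$ to $y$. We fix one such connection for each hop. For a route $\gamma$, let $\gamma^j$ be the sequence of level-$j$ hops formed by its points at the multiples of $2^j$. The *hops of $\gamma$* are those of $\gamma^0,\dots,\gamma^L$.

**Observation 1.** *Let $f$ be a real function on points and let $a<b$. The hops $(x,y)$ of $\gamma$ that lie within the time interval $[a,b]$ satisfy*
$$\sum\big(f(x)-f(y)\big)^2\ \ge\ \frac{\big(f(\gamma[a])-f(\gamma[b])\big)^2}{2L}.$$

Indeed, $[a,b]$ splits into at most $2L$ intervals of the form $[i2^j,(i+1)2^j]$, and the Cauchy–Schwarz inequality applies.

A *hop chain* $Q$ is a Markov chain whose transitions are hops and which stops at $\omega$. Its state set $X_Q$ consists of patrol points and contains $\omega$ and all the origins. A patroller *executes* $Q$ by drawing successive *waypoints* from $Q$, starting at its origin, and following the fixed connections between them. We write $Qf(x)=\sum_yQ(x,y)f(y)$.

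### 3.3 Scores

Fix a hop chain $Q$ and a path $\pi$. Let $\rho_\pi$ equal $\rho$ on $\pi$ and $0$ elsewhere. Define $H$ backwards in time by $H(\omega)=0$ and
$$H(x)=\rho_\pi(x)+(1-\rho_\pi(x))\,QH(x)\qquad(x\in X_Q\setminus\{\omega\}),$$
and put $H=0$ outside $X_Q$. Thus $H(x)$ is the probability that a patroller starting at $x$ intercepts the agent, if only meetings at waypoints count. In particular, $H(o_d)\le\mathbb E\,c(\pi,\gamma_d)$ when patroller $d$ executes $Q$.

For $x\in X_Q\setminus\{\omega\}$, let
$$e(x)=H(x)-QH(x)=\rho_\pi(x)(1-QH(x))\ge0.$$
Since $QH\le H$,
$$H(x)<\tfrac12\quad\Longrightarrow\quad\rho_\pi(x)\le2e(x).\tag{1}$$

The *score* of a hop with both ends in $X_Q$ is
$$g(x,y)=\big(H(x)-H(y)\big)^2+e(x)\in[0,2].$$
The score of a sequence of hops is the sum of their scores. For a route contained in $X_Q$, put $\Phi(\gamma)=\sum_{j=0}^Lg(\gamma^j)$.

The next two lemmas show that $Q$ collects little score if it rarely intercepts $\pi$, while every route that intercepts $\pi$ collects a substantial score.

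**Lemma 1.** *A sequence of hops drawn from $Q$, starting at an origin $o$, has expected score at most $3H(o)$.*

*Proof.* Since $e=H-QH$, the expected sum of $e$ along the sequence telescopes to $H(o)$. Moreover,
$$\sum_yQ(x,y)\big(H(x)-H(y)\big)^2=Q(H^2)(x)-H(x)^2+2H(x)e(x).$$
In expectation, the first two terms telescope to $-H(o)^2$. The last is at most $2e(x)$. Hence the squared differences contribute at most $2H(o)$. □

**Lemma 2.** *Every route $\gamma$ contained in $X_Q$ satisfies $c(\pi,\gamma)\le8L\,\Phi(\gamma)$.*

*Proof.* If $H\ge1/2$ at some point of $\gamma$, Observation 1 applied between that point and $\omega$ gives $\Phi(\gamma)\ge1/(8L)$. Otherwise, Eq. (1) gives $c(\pi,\gamma)\le\sum_{x\in\gamma}\rho_\pi(x)\le2g(\gamma^0)$. □

## 4. Evading a Patrol or Repairing It

A *sample* $\mathcal S$ is a multiset of routes containing $m$ routes for each patroller. From a sample we construct a path (Section 4.1) and a hop chain (Section 4.2). Section 4.3 shows that if our bound on the risk of this path is large, then the chain is effective against every path.

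### 4.1 The Agent's Response

The *cost* of a set of points $P$ is
$$w(P)=\frac1m\sum_{\gamma\in\mathcal S}c(P,\gamma).$$
A *piece* is either a single point or a run of consecutive points of a route in $\mathcal S$, within layers $0,\dots,T$. By Condition (2), the agent can traverse every piece.

Let $\ell(\mathcal S)$ be the minimum of $\sum_iw(P_i)$ over all paths and all partitions of a path into pieces $P_i$. There are at most $N+km(T+1)^2$ pieces. A shortest path computation on them therefore finds $\ell(\mathcal S)$ and a path $\pi_{\mathcal S}$ attaining it. By the union bound,
$$w(\pi_{\mathcal S})\le\ell(\mathcal S).\tag{2}$$

The path $\pi_{\mathcal S}$ may be far from a best response to $\mathcal S$, because one route can be charged to many pieces.

### 4.2 Recombining the Routes

For a hop $(x,y)$, let
$$F(x,y)=\frac{1}{m\Lambda}\,\big|\{\gamma\in\mathcal S:(x,y)\text{ is a hop of }\gamma\}\big|,$$
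where routes are counted with multiplicity. Each route contributes $\Lambda$ sequences of hops from its origin to $\omega$. Hence $F$ is an acyclic flow that sends one unit per patroller to $\omega$.

Let $Q_{\mathcal S}$ be the hop chain on the points of the sampled routes with $Q_{\mathcal S}(x,y)=F(x,y)/\sum_zF(x,z)$. Condition (3) allows any patroller to continue along a hop contributed by any other.

Suppose that all $k$ patrollers execute $Q_{\mathcal S}$. By flow conservation and induction on time, the expected number of them that use $(x,y)$ is $F(x,y)$. For any path $\pi$, with $H$, $g$, and $\Phi$ defined from $Q_{\mathcal S}$ and $\pi$, Lemma 1 then gives
$$\frac1m\sum_{\gamma\in\mathcal S}\Phi(\gamma)=\Lambda\sum_{(x,y)}F(x,y)g(x,y)\le3\Lambda\sum_{d=1}^kH(o_d).\tag{3}$$

### 4.3 Shortcutting the Agent's Path

**Lemma 3.** *For every sample $\mathcal S$ and every path $\pi$, the function $H$ defined from $Q_{\mathcal S}$ and $\pi$ satisfies*
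$$\sum_{d=1}^kH(o_d)\ \ge\ \frac{\ell(\mathcal S)}{72\Lambda^4}.$$

*Proof.* We transform $\pi$ into a path that has a cheap partition into pieces. When a route meets many pieces without $H$ dropping much in between, the agent follows that route instead.

Let $\eta=1/(2\Lambda)$. For $0\le i\le L$, put
$$\theta_i=\tfrac12-i\eta,\qquad U_i=\{x:H(x)\ge\theta_i\}.$$
The sets $U_i$ increase with $i$. Since $\theta_L=\eta>0$, none contains $\omega$. For $i<L$, an *$i$-visit* of a route $\gamma\in\mathcal S$ is a maximal run of consecutive points of $\gamma$ inside $U_{i+1}$ that contains a point of $U_i$. Let $n_i(\gamma)$ be the number of $i$-visits of $\gamma$.

*Counting visits.* Put $f_i=\min(\theta_i,\max(H,\theta_{i+1}))$. Each $i$-visit contains a time $a$ at which $f_i=\theta_i$. At the first time $b$ after the visit, $f_i=\theta_{i+1}$. The intervals $[a,b]$ of distinct $i$-visits are disjoint, so Observation 1 gives
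$$n_i(\gamma)\,\frac{\eta^2}{2L}\le\sum_{(x,y)\text{ hop of }\gamma}\big(f_i(x)-f_i(y)\big)^2.$$
We have $\sum_i|f_i(x)-f_i(y)|\le|H(x)-H(y)|$, and therefore $\sum_i(f_i(x)-f_i(y))^2\le g(x,y)$. Summing over $i$ yields
$$\sum_{i=0}^{L-1}n_i(\gamma)\le8L\Lambda^2\,\Phi(\gamma).\tag{4}$$

*Initial partition.* Split $\pi$ into single points. Call those in $U_0$ *active* and the others *settled*. Points on no sampled route cost nothing. By Eq. (1), the settled points have total cost at most
$$\frac2m\sum_{\gamma\in\mathcal S}\ \sum_{x\in\gamma\setminus\{\omega\}}e(x)\ \le\ \frac2m\sum_{\gamma\in\mathcal S}\Phi(\gamma).\tag{5}$$

*Stages.* We perform stages $i=0,\dots,L-1$. The invariant is that stage $i$ begins with at most $2^{L-i}$ active pieces, all contained in $U_i$, and that all other pieces are settled. This holds for $i=0$ because $T+1\le2^L$.

During stage $i$, repeat the following operation as long as some $i$-visit meets at least four active pieces. Choose a point $x$ of the visit in the earliest active piece that it meets, and a point $y$ of the visit in the latest. Replace the part of the current path strictly between $x$ and $y$ with the corresponding part of the visit. The inserted part becomes one *pending* piece, contained in $U_{i+1}$. The pieces containing $x$ and $y$ are truncated and remain active. All pieces between them disappear.

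By Condition (2), the result is again a path, and it is partitioned into pieces. Each operation removes at least two active pieces. Thus the stage ends, having created at most $2^{L-i-1}$ pending pieces.

When it ends, every $i$-visit meets at most three active pieces. A point shared by a sampled route and an active piece lies in $U_i$, and hence in an $i$-visit of that route. So $\gamma$ meets at most $3n_i(\gamma)$ active pieces, and the active pieces have total cost at most
$$\frac3m\sum_{\gamma\in\mathcal S}n_i(\gamma).\tag{6}$$
We now declare the active pieces settled and the pending pieces active. This restores the invariant.

*Total cost.* Stage $L-1$ begins with at most two active pieces, so it creates no pending piece. Afterwards every piece is settled. An operation may delete a settled piece, but never alters one. Equations (3)–(6) therefore give
$$\ell(\mathcal S)\le\frac{2+24L\Lambda^2}{m}\sum_{\gamma\in\mathcal S}\Phi(\gamma)\le24\Lambda^3\cdot3\Lambda\sum_{d=1}^kH(o_d).\qquad\square$$

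The transformation is used only in the analysis. The algorithm computes $\ell(\mathcal S)$ once, and this number certifies $Q_{\mathcal S}$ against all paths simultaneously.

## 5. Solving the Game

It remains to find a sample for which $\ell(\mathcal S)$ is large. We let a learning patroller play against the responses of Section 4.1. If all its samples have small $\ell(\mathcal S)$, those responses form a good mixed strategy for the agent.

### 5.1 Detecting Instances with Value Zero

Call a patrol point *dangerous* if it has $\rho>0$. If some path avoids all dangerous points, a graph search finds it. We then return this path, $u=0$, and any hop chain.

Otherwise, the team can choose a dangerous point uniformly at random and send a patroller through it. Hence, from now on,
$$\mathrm{val}\ge\lambda:=\rho_{\min}/N.\tag{7}$$

### 5.2 Learning a Hop Chain

Set
$$\xi=\frac{\lambda}{208k\Lambda^2},\qquad\kappa=\frac1{6T},\qquad\delta=\frac{\xi}{16T},$$
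and choose polynomially bounded integers
$$R\ge\frac{48T^2\ln(N+1)}{\xi},\qquad m\ge\frac{\ln(2kN^{T+1})}{\xi^2}.$$

Positive weights $W$ on the hops define a hop chain on all the patrol points:
$$Z(\omega)=1,\qquad Z(x)=\sum_yW(x,y)Z(y),\qquad Q(x,y)=\frac{W(x,y)Z(y)}{Z(x)}.\tag{8}$$
The probability of a sequence of hops from $o$ to $\omega$ is the product of its weights divided by $Z(o)$.

**Algorithm 1: Computing a patrol and an intrusion strategy.**

1. Set $W_1\equiv1$.
2. For $r=1,\dots,R$:
   - (i) Compute $Z_r$ and $Q_r$ from $W_r$ by Eq. (8).
   - (ii) Draw a sample $\mathcal S_r$ by executing $Q_r$ independently $m$ times for each patroller. Set $\pi_r=\pi_{\mathcal S_r}$.
   - (iii) Compute $H_r$ and $g_r$ from $Q_r$ and $\pi_r$. If $\sum_dH_r(o_d)>\ell(\mathcal S_r)+k\xi$, go back to (ii).
   - (iv) Round $g_r$ up to a multiple of $\delta$, obtaining $\tilde g_r$. Set $W_{r+1}=W_r\,(1+\kappa\tilde g_r)$ on every hop.
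3. Let $\mathcal S^*$ maximize $\ell$ among $\mathcal S_1,\dots,\mathcal S_R$, and put $\ell^*=\ell(\mathcal S^*)$.
4. Return $u=\min(1,192\Lambda^2\ell^*)$, the list $\pi_1,\dots,\pi_R$, and the chain $Q_{\mathcal S^*}$.

**Lemma 4.** *Algorithm 1 runs in expected time polynomial in $N$, $k$, and $1/\rho_{\min}$.*

*Proof.* Fix a round, a path $\pi$, and a patroller. By Hoeffding's inequality, the average of $c(\pi,\gamma)$ over the patroller's $m$ routes falls more than $\xi$ below its expectation with probability at most $e^{-2m\xi^2}$. There are at most $N^{T+1}$ paths. With probability at least $1/2$, this happens for no path and no patroller. In that case, by Eq. (2),
$$\sum_dH_r(o_d)\le w(\pi_r)+k\xi\le\ell(\mathcal S_r)+k\xi.$$
So step (ii) is executed at most twice per round in expectation.

There are $O(N^2)$ hops. Because of the rounding, each weight is a product of at most $R$ rationals of polynomial length. All other quantities come from shortest path computations and linear recurrences on an acyclic graph. They can be computed exactly in polynomial time. □

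**Lemma 5.** *Every route $\gamma$ with origin $o$ satisfies*
$$\frac1R\sum_{r=1}^Rc(\pi_r,\gamma)\le8\Lambda^2\Big(\frac{12}R\sum_{r=1}^RH_r(o)+\xi\Big).$$

*Proof.* A sequence $p$ of hops from $o$ to $\omega$ has at most $2T$ hops, each with $\tilde g_r\le3$. Hence $\kappa\tilde g_r(p)\le1$. Using $e^{z/2}\le1+z\le e^z\le1+2z$ on $[0,1]$, we get
$$e^{\kappa g_r(p)/2}\le\prod_{(x,y)\in p}\big(1+\kappa\tilde g_r(x,y)\big)\le1+2\kappa\big(g_r(p)+2T\delta\big).$$
Averaging the right inequality over $p$ drawn from $Q_r$, and applying Lemma 1, gives
$$Z_{r+1}(o)\le Z_r(o)\exp\big(2\kappa(3H_r(o)+2T\delta)\big).$$
A sequence has at most one waypoint in each layer, so $Z_1(o)\le(N+1)^{2T}$.

For any fixed $p$, the left inequality gives $Z_{R+1}(o)\ge\exp\big(\frac\kappa2\sum_rg_r(p)\big)$. Taking logarithms,
$$\frac1R\sum_rg_r(p)\le\frac{12}R\sum_rH_r(o)+8T\delta+\frac{24T^2\ln(N+1)}R\le\frac{12}R\sum_rH_r(o)+\xi.$$
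Sum this inequality over $p=\gamma^0,\dots,\gamma^L$. The claim follows from Lemma 2, which applies because each $Q_r$ is defined on all patrol points. □

### 5.3 Proof of Theorem 1 and Corollary 1

Let the agent draw its path uniformly from the list, and fix any $k$ routes. By the union bound, Lemma 5, and the test in step (iii), the interception probability is at most
$$8\Lambda^2\big(12(\ell^*+k\xi)+k\xi\big)=96\Lambda^2\ell^*+\lambda/2.$$
This quantity is an upper bound on $\mathrm{val}$. By Eq. (7), it follows that $\lambda/2\le96\Lambda^2\ell^*$. The interception probability is therefore at most $u$, which proves (a).

Now let the patrollers execute $Q_{\mathcal S^*}$ independently, and fix any path. Lemma 3 gives
$$\sum_dH(o_d)\ge\frac{\ell^*}{72\Lambda^4}\ge z:=\frac{u}{13824\Lambda^6}.$$
The interception probability is at least
$$1-\prod_d(1-H(o_d))\ge1-e^{-z}\ge z(1-z/2)\ge u/\alpha.$$
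This proves (b), and Lemma 4 gives the running time.

Finally, $z\ge\mathrm{val}/\alpha$. With $\lceil b\alpha\rceil$ copies of each patroller, the same calculation gives at least $1-e^{-b\,\mathrm{val}}$. By concavity, this is at least $(1-e^{-b})\,\mathrm{val}$. □

## 6. Related Work

The closest model is the layered graph security game with binary utilities of Černý et al. (2024). They prove that equilibria and best responses are NP-hard to compute, solve the additive version by linear programming, and give a double-oracle method based on integer programs. Their model allows unrelated arc sets and arbitrary interception relations. Theorem 3 shows that our guarantee cannot extend to that generality unless $\mathrm{NP}\subseteq\mathrm{QP}$.

Vaněk et al. (2010) and Zhang et al. (2017) use strategy generation for transit and escape games. Samanta et al. (2026) give a polynomial-time defender oracle for an escape game, without an approximation guarantee. Exact polynomial-time algorithms exist in other settings, such as the inspection of a single arc (Washburn & Wood, 1995) and the protection of moving targets on a line (Behnezhad et al., 2017).

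The two best responses have their own literature. Banfi et al. (2020) study the agent's response to Markovian guards. One patroller's response to a list of paths is a case of submodular orienteering. For that problem, Chekuri and Pál (2005) obtain a logarithmic ratio in quasi-polynomial time, and Rohwedder and Zenklusen (2026) obtain $O(n^\varepsilon)$ in polynomial time. A recent preprint reports a logarithmic ratio in polynomial time (*Group Steiner Tree and Directed Submodular Orienteering*, 2026). We claim no improvement for this best response. These results take the opponent's strategy as input, whereas solving the game requires a guarantee against exponentially many paths. Lemma 3 provides that guarantee.

Several of our tools are borrowed. Observation 1 is the dyadic argument of Rademacher and Menshov. Lemma 1 is a standard supermartingale estimate, related to the comparison between the capacities of a chain and of its symmetrization (Gaudillière & Landim, 2014). Motion on all scales appears in the hunter and rabbit game (Adler et al., 2003; Babichenko et al., 2014). Section 5.2 uses multiplicative updates on paths (Takimoto & Warmuth, 2003) within the game-solving scheme of Freund and Schapire (1999). Its overall structure resembles the round-or-cut method (Carr, Fleischer, et al., 2000). Bounding repeated charges through shortcuts is familiar from barrier resilience (Bereg & Kirkpatrick, 2009). Finally, the recursion behind Theorem 2 is in the spirit of Halperin and Krauthgamer (2003).

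## 7. Conclusions

We have shown that, under Conditions (1)–(3), the game between mobile patrollers and an unseen agent can be approximated within $O(\log^6T)$. This holds although the agent's best response admits no comparable approximation, and the game admits no $O(\log^{1-\varepsilon}T)$ approximation, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

Three questions remain. The first is the correct exponent of the logarithm: our analysis loses two powers in learning and four in Lemma 3. The second is whether the sampling step can be derandomized. The third concerns sensing at a distance. The graphs in Theorem 3(c) have no geometric structure, so a polylogarithmic guarantee may still be possible on grids or planar graphs.

## Appendix A. Proofs of the Hardness Results

### Proof of Theorem 2

We use the following result of Petrank (1994). For some constant $\beta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\beta$ of the edges monochromatic.

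Given a graph with $n$ edges, extend each edge to a triangle with a new vertex. Call one of these $n$ triangles *rainbow* if its vertices have three different colors. In a yes instance, some coloring makes all of them rainbow. In a no instance, every coloring leaves at least $\beta n$ of them non-rainbow.

We build layered graphs $\Gamma_0,\Gamma_1,\dots$ in which both players choose a path from the first layer to the last. The patroller wins if the two share a point. Let $v_j$ be the value of $\Gamma_j$. Prepending a layer $\{x_s,o_1\}$, with both points joined to the entire first layer, gives an instance with $B=A$ and $\rho\equiv1$.

**Spine.** The graph $\Gamma_0$ is one layer with three points, so $v_0=1/3$.

To construct $\Gamma_{j+1}$, order the vertices and give each vertex $a$ a *section*. The section has one *block* for every triangle $\tau$ containing $a$. The block consists of three parallel copies $\Gamma_j(a,\tau,c)$ of $\Gamma_j$, one for each color $c\in\mathbb Z_3$. Arrange the blocks in series, section by section. Put one additional layer between consecutive blocks and one at each end.

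Between two blocks of the same section, put three *spine points*. The point of color $c$ has arcs from the whole last layer of the preceding copy of color $c$, and to the whole first layer of the following copy of color $c$. In each remaining additional layer, put one spine point, joined in the same way to all adjacent copies.

**Tracks.** For every triangle $\tau=\{a_1<a_2<a_3\}$ and color $c$, form a *track* through the copies $C_i=\Gamma_j(a_i,\tau,c)$. It consists of the following *connectors*, each a directed path on its own new points:

- one from the first layer of $\Gamma_{j+1}$ to each first-layer point of $C_1$;
- one from each last-layer point of $C_i$ to each first-layer point of $C_{i+1}$, for $i=1,2$;
- one from each last-layer point of $C_3$ to the last layer of $\Gamma_{j+1}$.

Every copy belongs to exactly one track. Two players who meet on a connector both traverse all of it, so they also meet in a copy.

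**Yes instances.** We show by induction that $v_j\ge1/3$. The patroller applies a uniformly random cyclic shift to a coloring in which all triangles are rainbow. It follows the spine, using the color of $a$ in the section of $a$. In each copy that it enters, it independently plays an optimal strategy of $\Gamma_j$.

Each spine point is occupied with probability at least $1/3$. An agent that avoids all spine points follows one track and traverses its three copies. The patroller enters exactly one of them, and intercepts there with probability at least $v_j$. Thus $v_{j+1}\ge1/3$.

**No instances.** The agent chooses a uniformly random track and plays independent optimal strategies in its three copies.

Fix a route. It uses at most one color in each section. Indeed, spine points within a section preserve the color, and a connector that leaves a section never returns to it. The route therefore defines a coloring, with arbitrary colors for sections in which it enters no copy.

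Let $t(\tau,c)$ be the number of copies of track $(\tau,c)$ that the route enters. Then $\sum_ct(\tau,c)\le3$. Given $\tau$, the interception probability is at most
$$\frac13\sum_{c\in\mathbb Z_3}\big(1-(1-v_j)^{t(\tau,c)}\big).$$
This is always at most $v_j$. If $\tau$ is not rainbow, one of the three counts is zero. By monotonicity and concavity, the expression is then largest for the counts $(2,1,0)$, where it equals $v_j-v_j^2/3$. Consequently,
$$v_{j+1}\le v_j-\frac\beta3v_j^2,\qquad\text{so}\qquad\frac1{v_{j+1}}\ge\frac1{v_j}+\frac\beta3.$$
It follows that $v_h\le3/(\beta h)$ for $h\ge1$.

**Size.** Let $\Gamma_j$ have $T_j$ layers, $N_j$ points, and $E_j$ points in each end layer. Then
$$T_{j+1}=3n(T_j+1)+1,\qquad E_{j+1}=3nE_j+1,\qquad N_{j+1}\le9nN_j+T_{j+1}(3+3nE_j^2).$$
Hence $\Gamma_h$ can be built in time $n^{O(h)}$, and its values in the two cases differ by a factor of at least $\beta h/9$.

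Taking $h$ to be a large constant proves the first claim. For the second, take $h=\lceil\log n\rceil^b$ with $b$ constant. The reduction is quasi-polynomial and $\log T=O(\log^{b+1}n)$. If $b>(b+1)(1-\varepsilon)$, the gap grows faster than $\log^{1-\varepsilon}T$. □

These instances also arise from undirected graphs. Add a safe goal vertex after the last layer, forget the directions, and set the deadline equal to the distance from start to goal. The agent must then advance at every step, and a patroller that fails to advance can no longer meet it.

### Proof of Theorem 3

In Minimum Label Path, we are given an edge-labeled graph and two terminals. We seek the least number $\mathrm{OPT}$ of distinct labels on a path between them. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, for no $\varepsilon>0$ can $\mathrm{OPT}$ be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$, where $n$ is the instance size (Carr, Doddi, et al., 2000; Hassin et al., 2007). All the constructions below have polynomial size, so they preserve this form of hardness.

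**Common construction.** Identify the labels with $\mathbb Z_q$. Time-stamp the graph for $n$ steps, allowing unlabeled waiting. Subdivide every arc and move its label, if any, to the new point.

Take $q$ parallel copies of the result between a common start and a common goal. In copy $i$, add $i$ to every label. Next, replace each layer by several consecutive copies of itself, joined by matchings, and keep each occurrence of a label on just one of them. This lets us ensure that no two labeled points lie in equal or consecutive layers, and that none lies in the first two or last two layers.

For each label, add a *lane* from a new common origin to the last layer. It passes through all the points with that label, and through new *private* points in the other layers. Set $\rho\equiv1$.

Suppose that the agent uses only the original arcs and the patroller uses only lanes. A uniformly random lane meets every path with probability at least $\mathrm{OPT}/q$. Conversely, an optimal path in a uniformly random copy meets each lane with probability exactly $\mathrm{OPT}/q$. The value is thus $\mathrm{OPT}/q$.

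**(a)** Give the lane arcs to the patroller only. This is the game just analyzed.

**(b)** For each private point, add a further patroller with a single route, passing through that point and otherwise through new points. Give the agent all the arcs. Every lane arc has a private endpoint, so a path that leaves the original arcs is certainly intercepted. The other paths never meet the additional patrollers. The value remains $\mathrm{OPT}/q$.

**(c)** Make the lanes entirely private. Join each labeled point by an edge to the point of its lane in the same layer. Regard the result as an undirected graph, with the deadline equal to the index of the last layer. The agent must advance one layer per step, so it cannot enter a lane. A uniformly random lane still intercepts with probability at least $\mathrm{OPT}/q$.

Let the agent use an optimal path in a uniformly random copy, and consider any walk of the patroller. Its *lag*, the time minus the index of its layer, never decreases.

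- With lag 0, it follows one lane and can intercept only at points with that lane's label.
- With lag 1, it can intercept only if it is inside a copy. It must have entered that copy by an edge within a layer, and it can reach no other copy before the deadline without increasing its lag. Since the goal is safe, it intercepts only an agent in the same copy.
- With lag at least 2, it cannot intercept.

The value therefore lies between $\mathrm{OPT}/q$ and $(\mathrm{OPT}+1)/q$. As $\mathrm{OPT}\ge1$, these bounds differ by a factor of at most 2.

**(d)** In the common construction, merge the private points of each layer into one hub. Give the lane arcs to both players, so that Conditions (1)–(3) hold. Consider the uniform distribution on the $q$ lanes. A path can first leave the original arcs only from a labeled point. It then enters the hub of a layer without labels, which lies on every lane. The least interception probability is therefore $\mathrm{OPT}/q$. □
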